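\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mdframed}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\step}[1]{$\mathbf{#1}^{\circ}$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Simp}{\Delta_d}
\newcommand{\Ent}{\mathsf{Ent}_d}
\newcommand{\Risk}{\mathsf{Risk}_d}
\newcommand{\Orc}{\mathscr{O}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

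\title{Entropy-Smooth Convex Optimization in Parallel:\\ The Dimension Threshold for Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aguirre and Ostrovskii proved that deterministic sequential first-order methods have worst-case error $\Omega(L/T)$ on convex functions that are $L$-smooth relative to negative entropy on the $d$-simplex, provided that $d=\Omega(T^2)$. We prove the same bound for randomized methods that make $T$ rounds of $Q$ simultaneous queries to an arbitrary local oracle, provided that $d=\Omega(T^2\log(2Q))$. If moreover $T^3\log(2QT)\le d^{1-\alpha}$ for a fixed $\alpha>0$, the bound improves to $\Omega(L\log d/T)$. Thus even $\exp(d^{\Omega(1)})$ queries per round gain only a constant factor over mirror descent. The threshold $d\approx T^2\log Q$ is sharp up to logarithmic factors: for $2T^3\le Q\le\e^d$, we give a deterministic first-order method with error $\widetilde O(LT^{-2}\sqrt{d/\log Q})$. The lower bounds extend to the von Neumann entropy and to quantum query algorithms.
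\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the minimization of a convex function over the probability simplex $\Simp\subset\R^d$,
\[
\min_{x\in\Simp}f(x),
\]
when the curvature of $f$ is controlled by that of the negative entropy. Write $(x)_i$ for the $i$th entry of $x$. The relevant Bregman divergence is the Kullback--Leibler divergence
\[
D(u,x)=\sum_{i=1}^d\Big((u)_i\log\frac{(u)_i}{(x)_i}-(u)_i+(x)_i\Big),\qquad u\in\R^d_+,\ x\in\R^d_{++},
\]
where $0\log0=0$. Relative smoothness in the sense of~\cite{BBT,LFN} then gives the following class.

\begin{definition}[\cite{AO}]
A function $f:\Simp\to\R$ belongs to $\Ent(L)$ if it is convex, is continuously differentiable on the relative interior $\ri(\Simp)$, and
\begin{equation}
\label{eq:class}
0\le f(u)-f(x)-\ip{\nabla f(x)}{u-x}\le LD(u,x)\qquad\forall(u,x)\in\Simp\times\ri(\Simp).
\end{equation}
\end{definition}

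After $T$ gradient queries, entropic mirror descent started at the barycenter returns a point $\hat x$ with
\begin{equation}
\label{eq:md}
f(\hat x)-\min_{\Simp}f\le\frac{L\log d}{T}\qquad\forall f\in\Ent(L);
\end{equation}
see~\cite{BBT,LFN}. Aguirre and Ostrovskii~\cite{AO} showed that the dependence on $T$ cannot be improved in high dimension: if $d\ge8(T+1)^2+T$, every deterministic method making $T$ first-order queries has worst-case error above $L/(4(T+1))$.

Their resisting oracle answers each query with a fresh coordinate on which that query has little mass. This argument depends on the queries arriving one at a time. In the parallel model of Nemirovski~\cite{Nem94}, a method submits $Q$ queries in each round, and a batch of size $d^k$ can try every guess for the next $k$ coordinates. This raises the following question.
\begin{mdframed}
\centering\em
How many simultaneous queries does it take to accelerate on the class $\Ent(L)$?
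\end{mdframed}

\paragraph{Our results.}
We show that the answer is $\exp(d/T^2)$, up to logarithmic factors in the exponent. The lower bound holds for every \emph{local} oracle, that is, one whose answer at $x$ is determined by the restriction of $f$ to any neighborhood of $x$. Such an oracle may return all the derivatives of $f$ that exist at $x$. A version with explicit constants is given in Section~\ref{sec:model}.

\begin{theorem}
\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $L>0$, $T,Q\ge1$ and $d\ge CT^2\log(2Q)$. For every local oracle, and every randomized method that makes $T$ rounds of $Q$ queries in $\ri(\Simp)$ and returns $\hat x\in\Simp$, there is $f\in\Ent(L)$ such that
\[
\E f(\hat x)-\min_{\Simp}f\ge\frac{cL}{T}\log\Big(2+\frac{d}{T^3\log(2QT)}\Big).
\]
\end{theorem}

The second theorem shows that the condition on the dimension is essentially necessary.

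\begin{theorem}
\label{th:upper}
Let $d\ge2$ and $2T^3\le Q\le\e^d$. There is a deterministic method that makes $T$ rounds of at most $Q$ first-order queries in $\ri(\Simp)$ and, for every $f\in\Ent(L)$, returns $\hat x\in\Simp$ such that
\[
f(\hat x)-\min_{\Simp}f\le\frac{CL}{T}\sqrt{\frac{d}{T^2\log Q}}\;\log^{7/2}(2dT),
\]
where $C$ is a universal constant.
\end{theorem}

Some comments on these results follow.
\begin{itemize}
\item[R1.] Up to constants, Theorem~\ref{th:lower} contains the main theorem of~\cite{AO} as the case of deterministic first-order methods with $Q=1$. The $L/T$ bound loses nothing as $Q$ grows, up to $Q=\exp(\Omega(d/T^2))$. By Theorem~\ref{th:upper}, in the stated range of $Q$, that bound fails once $\log Q$ exceeds $d/T^2$ by a sufficiently large polylogarithmic factor.

\item[R2.] If in addition $T^3\log(2QT)\le d^{1-\alpha}$, then Theorem~\ref{th:lower} gives $c\alpha L\log d/T$, which matches~\eqref{eq:md}. Hence the factor $\log d$, predicted for sequential methods in~\cite[Remark~R1]{AO}, is unavoidable even for massively parallel ones.

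\item[R3.] In very high dimension we also obtain the leading constant. If $T\to\infty$, $T=o(\log d)$ and $\log(2Q)\le d^{o(1)}$, then Theorem~\ref{th:formal}(b) and~\eqref{eq:md} show that the minimax error is $(1+o(1))L\log d/T$.

\item[R4.] We do not determine the exact logarithmic factor when $d/\log(2Q)$ lies between $T^2$ and $T^{3+o(1)}$. Nor do we claim that the rate of Theorem~\ref{th:upper} is optimal far below the threshold.
\end{itemize}

In Section~\ref{sec:quantum} we extend the lower bounds to functions of density matrices, and to algorithms that query the oracle in superposition.

\paragraph{Summary of the approach.}
Our instances have the form $f(x)=\max_{w\in W}\ip{x}{\log w}$, where $W$ is a random polytope whose generating points are arranged in levels. We ensure that a round of queries uncovers only $O(1)$ levels on average.

For the $L/T$ bound, each level hides a set of about $\log Q$ coordinates, and the maximizer may disregard any half of them. Guessing a few hidden coordinates is then useless.

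For the logarithmic factor, each hidden set is replaced by a chain of nested sets, of which only the last is useful. A method could pass a whole chain by putting mass on its first set, so we penalize the coordinates discarded at each level. The penalties would in turn be exposed by sparse queries, so we mask them with an $\ell_\infty$-term whose weight decreases from level to level.

The method of Theorem~\ref{th:upper} uses momentum in logarithmic coordinates, with a cap on the growth rate of each coordinate. One batch searches over all sparse corrections of the iterate. This ensures that the cap is either nearly respected or exceeded by about $\log Q/\log(dT)$ coordinates at once. An energy inequality limits how often the latter can happen.

\paragraph{Related work.}
The closest work is~\cite{AO}. We take from it the idea of coordinate atoms with graded offsets. We also use its formula $\max_w\ip{x}{\log w}$, which appears there as the pointwise minimal interpolant and is derived from the interpolation conditions of Dragomir~\cite{Dra}. Earlier, Dragomir et al.~\cite{DTAB} ruled out acceleration of Bregman methods when the reference function is chosen adversarially. Accelerated rates are available under additional geometric assumptions; see, e.g.,~\cite{HRX,Sci}.

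Lower bounds in which each round reveals one level of a random instance go back to Nemirovski~\cite{Nem94}; see also~\cite{BS}. Diakonikolas and Guzm\'an~\cite{DG} developed this technique for local oracles and functions smooth in $\ell_p$-norms. Instances that are smooth in the $\ell_1$-norm admit acceleration, so they cannot give Theorem~\ref{th:lower}. For Lipschitz functions on the Euclidean ball and polynomial $Q$, Bubeck et al.~\cite{BJLLS} showed that subgradient descent is optimal up to about $\sqrt d$ rounds and not beyond. Our masking term has a purpose similar to that of their wall function. The extension to quantum queries uses the hybrid argument of~\cite{BBBV}, in the way Garg et al.~\cite{GKNS} applied it to convex optimization.

Our method combines extrapolation in the style of Nesterov~\cite{Nes83} with the monotone multiplicative updates used for positive linear programs~\cite{LN}. Charging unusually large updates to an energy is reminiscent of the width reduction technique of~\cite{CKMST}.

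\paragraph{Roadmap.}
Section~\ref{sec:blocks} introduces the smoothing device, the oracle model and the general form of the hard instances. Section~\ref{sec:proof} proves Theorem~\ref{th:lower}, and Section~\ref{sec:quantum} gives its quantum extensions. Section~\ref{sec:upper} proves Theorem~\ref{th:upper}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $t_\pm=\max\{\pm t,0\}$. The vectors $e_i$, $\ones$ and $\ones_S$ are the $i$th basis vector, the all-ones vector and the indicator of $S\subseteq[d]$, and $x(S)=\ip{x}{\ones_S}$. Products, quotients, inequalities and scalar functions of vectors are entrywise. A scalar added to a vector is added to every entry. Gradients of functions on $\Simp$ are taken within its affine hull.

\section{Building blocks}
\label{sec:blocks}

\subsection{Smoothing with logarithmic hulls}

For a nonempty finite set $V\subset\R^d_{++}$, define
\[
f_V(x)=\max_{w\in\conv V}\ip{x}{\log w},\qquad x\in\Simp.
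\]
This function is convex and continuous. For $x\in\ri(\Simp)$, the maximizer $w_V(x)$ is unique by strict concavity. By compactness, it therefore depends continuously on $x$. We call $p_V(x)=x/w_V(x)$ the \emph{price vector} at $x$. The first-order optimality condition reads
\begin{equation}
\label{eq:price}
\ip{p_V(x)}{w}\le1=\ip{p_V(x)}{w_V(x)}\qquad\forall w\in\conv V.
\end{equation}
The next lemma is contained in~\cite[Section~5]{AO}; we include a short proof.

\begin{lemma}
\label{lem:hull}
One has $f_V\in\Ent(1)$.
\end{lemma}

\begin{proof}
By Danskin's theorem, $f_V$ is continuously differentiable on $\ri(\Simp)$, and its linearization at $x$ is $u\mapsto\ip{u}{\log w_V(x)}$. For $u\in\Simp$ and $w\in\conv V$, Jensen's inequality and~\eqref{eq:price} give
\[
\ip{u}{\log w}-\ip{u}{\log w_V(x)}-D(u,x)
=\sum_{i:\,(u)_i>0}(u)_i\log\frac{(p_V(x))_i(w)_i}{(u)_i}
\le\log\ip{p_V(x)}{w}\le0.
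\]
Maximizing over $w$ yields~\eqref{eq:class} with $L=1$.
\end{proof}

Points that are strictly cheaper than the maximizer are invisible to a local oracle.

\begin{lemma}
\label{lem:local}
Let $V'\subset\R^d_{++}$ be finite and let $x\in\ri(\Simp)$. If $\ip{p_V(x)}{v}<1$ for all $v\in V'$, then $f_{V\cup V'}=f_V$ in a relative neighborhood of $x$.
\end{lemma}

\begin{proof}
By continuity, the hypothesis holds at all $u$ near $x$. For such $u$ and any $w\in\conv(V\cup V')$, we have $\ip{u}{\log w}-f_V(u)\le\log\ip{p_V(u)}{w}\le0$. Thus $f_{V\cup V'}(u)\le f_V(u)$, and the reverse inequality is trivial.
\end{proof}

\subsection{Oracle complexity model and formal statement of the result}
\label{sec:model}

An oracle $\Orc$ assigns an answer $\Orc_f(x)$ to every $f\in\Ent(L)$ and $x\in\ri(\Simp)$. It is \emph{local} if $\Orc_f(x)=\Orc_g(x)$ whenever $f=g$ in a relative neighborhood of $x$. The first-order oracle $(f(x),\nabla f(x))$ is an example.

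A deterministic \emph{$(T,Q)$-method} works in $T$ rounds. In each round it selects at most $Q$ points of $\ri(\Simp)$ as a function of the earlier answers, and receives the answers at all of them. It then returns a point $\hat x\in\Simp$. A randomized method may also depend, measurably, on a random seed. For a fixed local oracle, let
\[
\Risk(T,Q,L)=\inf\ \sup_{f\in\Ent(L)}\Big\{\E f(\hat x)-\min_{\Simp}f\Big\},
\]
where the infimum is over randomized $(T,Q)$-methods. Until the end of Section~\ref{sec:quantum}, we put
\begin{equation}
\label{eq:params}
N=T+1,\qquad \ell=\log\big(Q(2N)^5\big),\qquad \eta=2N\e^{-\ell}=\frac1{Q(2N)^4},\qquad \Lambda=\log\frac{d}{N^3\ell}.
\end{equation}

\begin{theorem}
\label{th:formal}
The following holds for every local oracle and all $L>0$ and $T,Q\ge1$.
\begin{enumerate}
\item[(a)] If $d\ge512N^2\lceil2\log(4Q)\rceil$, then $\displaystyle\Risk(T,Q,L)\ge\frac{L}{32N}$.
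\item[(b)] If $\Lambda\ge14$, then $\displaystyle\Risk(T,Q,L)\ge L\Big(1-\frac1N\Big)\max\Big\{\frac{\Lambda}{224N},\ \frac{\Lambda}{N+3}-8\Big\}$.
\end{enumerate}
\end{theorem}

This implies Theorem~\ref{th:lower}: since $N\le2T$ and $\ell\le10\log(2QT)$, the logarithm in that theorem is $O(\max\{1,\Lambda\})$.

We make three standard reductions. First, we take $L=1$; in general, all instances are multiplied by $L$. Second, we draw $f$ from a distribution with finite support, so it suffices to bound the average error of each deterministic method. Third, we assume that $\hat x\in\ri(\Simp)$. Indeed, moving $\hat x$ slightly towards the barycenter changes the values of finitely many continuous functions by an arbitrarily small amount.

\subsection{Hard instances and their properties}

Fix a finite probability space with a filtration $\cF_0\subseteq\dots\subseteq\cF_K$, where $\cF_0$ is trivial. A \emph{ladder} is a sequence of nonempty finite sets $V_1,\dots,V_K\subset\R^d_{++}$ such that $V_k$ is $\cF_k$-measurable. We write $f_k$ and $p_k$ for the function and the price vector associated with $V_1\cup\dots\cup V_k$. The hard instance is $f=f_K$, which belongs to $\Ent(1)$ by Lemma~\ref{lem:hull}. We also use an auxiliary level $V_{K+1}=\{\ones\}$, which does not enter $f$.

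\begin{definition}
A point $x\in\ri(\Simp)$ is \emph{covered at level} $k\in[K]$ if
\[
\ip{p_k(x)}{v}<1\qquad\forall v\in V_{k+1}\cup\dots\cup V_{K+1}.
\]
The ladder is \emph{opaque} if, for every $k\in[K]$, each fixed $x\in\ri(\Simp)$ is covered at level $k$ with conditional probability at least $1-\eta$ given $\cF_{k-1}$.
\end{definition}

Since the probability space is finite, the bound in this definition also applies to every $\cF_{k-1}$-measurable point $x$.

\begin{lemma}
\label{lem:ladder}
If $x$ is covered at level $k$, then $f=f_k$ near $x$ and $f(x)\ge0$. Moreover, every $\bar x\in\Simp$ satisfies
\begin{equation}
\label{eq:comparator}
f(\bar x)\le\log\max\{\ip{\bar x}{v}:v\in V_1\cup\dots\cup V_K\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:local}. By Jensen's inequality and the auxiliary level,
\[
f_k(x)=-\ip{x}{\log(p_k(x)/x)}\ge-\log\ip{p_k(x)}{\ones}>0.
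\]
Finally, \eqref{eq:comparator} follows from $\ip{\bar x}{\log w}\le\log\ip{\bar x}{w}$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\label{sec:proof}

We prove Theorem~\ref{th:formal}, using one ladder for each part. After constructing the ladders, we show that the output of any method is likely to have a nonnegative value. We then exhibit points with a negative value.

\subsection{Constructing the hard instances}

In both constructions, $\cF_k$ is generated by random sets $S_1,\dots,S_k\subseteq[d]$.

\emph{Ladder A.} Let $q\ge1$ be an integer such that $d\ge512N^2q$. Put $K=2N$ and $\delta=1/(8K^2)$. Fix $2q$ disjoint groups of $8/\delta=256N^2$ coordinates each. The set $S_k$ contains one uniformly random coordinate from each group, and all these choices are independent. Define
\begin{equation}
\label{eq:ladderA}
V_k=\Big\{\e^{(K+1-k)\delta}\big(\ones-\tfrac12\ones_{S_k\setminus E}\big):\ E\subseteq S_k,\ |E|\le q\Big\}.
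\end{equation}

\emph{Ladder B.} Let $a\in(0,\frac12]$, and let $M,r\ge1$ be integers such that $K=Mr\in[N,2N]$. Put
\begin{equation}
\label{eq:paramsB}
\delta=\frac{a}{4KM},\qquad q=\frac{2\ell}{a},\qquad\rho=\frac{a}{40}.
\end{equation}
Split $[K]$ into $M$ \emph{chains} of $r$ consecutive levels, and call the first level of a chain its \emph{head}. If $k$ is a head, each $i\in[d]$ is included in $S_k$ with probability $\rho\delta$. Otherwise, $S_k$ is obtained by retaining each $i\in S_{k-1}$ with probability $\rho$. All these choices are independent. Let
\[
(\omega_k)_i=\begin{cases}
a,& i\in S_k,\\
2,& k\text{ is not a head and }i\in S_{k-1}\setminus S_k,\\
1,&\text{otherwise},
\end{cases}
\]
and define
\begin{equation}
\label{eq:ladderB}
V_k=\big\{\omega_k+(K+1-k)(\delta\ones+qe_i):\ i\in[d]\big\}.
\end{equation}
With $\omega_{K+1}=\ones$, this formula also describes the auxiliary level.

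\subsection{Ensuring transcript consistency}

\begin{lemma}
\label{lem:A}
In Ladder A, fix $x\in\ri(\Simp)$ and $k\in[K]$. There is an event, determined by $x$ and $S_k$ and of probability at least $1-\e^{-q/2}$, on which $x$ is covered at level $k$.
\end{lemma}

\begin{proof}
Let $u=\min\{\ones,2qx/\delta\}$. Since $\e^t\le1+2t$ on $[0,1]$, independence across the groups gives
\[
\E\,\e^{u(S_k)}\le\exp\Big(\frac{\delta}{4}\|u\|_1\Big)\le\e^{q/2}.
\]
Hence the event $\{u(S_k)\le q\}$ has probability at least $1-\e^{-q/2}$. On this event, the set $E=\{i\in S_k:(u)_i=1\}$ satisfies $|E|\le q$ and $x(S_k\setminus E)\le\delta/2$.

Let $p=p_k(x)$. The entries of all vectors in~\eqref{eq:ladderA} lie in $[\frac12,\e^{K\delta}]$, so $p\le2x$ and $\|p\|_1\ge\e^{-K\delta}\ge0.9$. Therefore $\frac12p(S_k\setminus E)\le\frac59\delta\|p\|_1$. Apply~\eqref{eq:price} to the element of $V_k$ indexed by $E$. Since $1-\frac59\delta>\e^{-\delta}$, we get
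\[
1\ge\e^{(K+1-k)\delta}\big(1-\tfrac59\delta\big)\|p\|_1>\e^{(K-k)\delta}\|p\|_1.
\]
Every vector in $V_{k+1}\cup\dots\cup V_{K+1}$ is at most $\e^{(K-k)\delta}\ones$, so $x$ is covered.
\end{proof}

For Ladder B, we must compare level $k$ with the later levels at a price vector that itself depends on $S_k$. We handle this by showing that the price vector is always comparable to a truncation of $x$.

\begin{lemma}
\label{lem:B}
Ladder B is opaque.
\end{lemma}

\begin{proof}
Fix $x$ and $k$, and condition on $\cF_{k-1}$. Let $p=p_k(x)$ and $\theta=\|p\|_\infty$. By~\eqref{eq:ladderB},
\[
\max_{v\in V_j}\ip{p}{v}=\ip{p}{\omega_j}+(K+1-j)(\delta\|p\|_1+q\theta),
\]
and for $j=k$ this is at most $1$ by~\eqref{eq:price}. It is thus enough to show that, for each $j$ with $k<j\le K+1$, the inequality
\begin{equation}
\label{eq:goalB}
\ip{p}{\omega_j-\omega_k}-\delta\|p\|_1<q\theta
\end{equation}
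fails with probability at most $\e^{-\ell}$. A union bound then gives $K\e^{-\ell}\le\eta$.

\step1: \emph{Shape of the price vector.}
Write the maximizer $w=x/p$ as a convex combination of points of $V_1\cup\dots\cup V_k$. By~\eqref{eq:price}, every point with a positive weight maximizes $\ip{p}{\cdot}$. Its index $i$ in~\eqref{eq:ladderB} therefore satisfies $(p)_i=\theta$. Hence $w=\bar w+y$, where $a\le\bar w\le2+K\delta\le3$, and $y\ge0$ is supported on $\{i:(p)_i=\theta\}$. It follows that $p=\min\{x/\bar w,\theta\ones\}$, and so
\[
u/3\le p\le u/a,\qquad\text{where }u=\min\{x,\theta\ones\}.
\]
The left-hand side of~\eqref{eq:goalB} is consequently at most $\sum_i(u)_i\xi_i$, where
\[
\xi_i=\frac1a\big((\omega_j-\omega_k)_i\big)_+-\frac13\big((\omega_j-\omega_k)_i\big)_--\frac\delta3.
\]

\step2: \emph{Exponential moments.}
The variables $\xi_i$ are conditionally independent, and $\xi_i\le2/a-\delta/3$. Let $\mathcal E_i$ be the event that $i\notin S_k$ and, if $j\le K$ lies in a later chain than $k$, that $i$ is also absent from the head set of that chain. On $\mathcal E_i$ we have $(\omega_j)_i=1$.

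Suppose first that $k$ is not a head and $i\in S_{k-1}$. Then $\mathcal E_i$ fails with probability at most $2\rho$, and $(\omega_k)_i=2$ on $\mathcal E_i$. Thus
\[
\E\,\e^{a\xi_i/2}\le\e^{-a/6}+2\rho\e\le1-\frac a7+\frac{\e a}{20}\le1.
\]
In all other cases, $\mathcal E_i$ fails with probability at most $2\rho\delta$, and $(\omega_k)_i=1$ on $\mathcal E_i$. Thus
\[
\E\,\e^{a\xi_i/2}\le\e^{-a\delta/6}(1+2\rho\delta\e)\le\exp\Big(-\frac{a\delta}6+\frac{\e a\delta}{20}\Big)\le1.
\]

\step3: \emph{All truncations at once.}
Relabel the coordinates so that $(x)_1\ge\dots\ge(x)_d$. By \step2, the sequence $\exp(\frac a2\sum_{i\le n}\xi_i)$, $0\le n\le d$, is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\e^{-aq/2}=1-\e^{-\ell}$, all the partial sums $\sum_{i\le n}\xi_i$ are smaller than $q$. On that event, whatever the value of $\theta>0$,
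\[
\sum_i(u)_i\xi_i=\int_0^\theta\sum_{i:\,(x)_i>s}\xi_i\,ds<q\theta.
\]
This proves~\eqref{eq:goalB}.
\end{proof}

\begin{proposition}[Transcript consistency]
\label{prop:transcript}
Let $\hat x\in\ri(\Simp)$ be the output of a deterministic $(T,Q)$-method run on $f$.
\begin{enumerate}
\item[(i)] For an opaque ladder with $K\ge N$, one has $\Prob\{f(\hat x)\ge0\}\ge1-NQ\eta$.
\item[(ii)] For Ladder A with $q\ge2\log(4Q)$, one has $\Prob\{f(\hat x)\ge0\}\ge\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
We regard the output as an $N$th batch consisting of one point.

(i) Consider the simulated run in which batch $t$ is answered by $\Orc_{f_t}$. In this run, batch $t$ is $\cF_{t-1}$-measurable. So, with probability at least $1-NQ\eta$, all points of batch $t$ are covered at level $t$, for every $t\in[N]$. On this event, Lemma~\ref{lem:ladder} and locality show that all simulated answers agree with $\Orc_f$. By induction over the rounds, the simulated run coincides with the run on $f$. The same lemma gives $f(\hat x)\ge0$.

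(ii) We modify the simulation so that it may skip levels. At step $k=1,\dots,K$, take the pending batch, which is $\cF_{k-1}$-measurable, and reveal $S_k$. If the event of Lemma~\ref{lem:A} holds for all points of the batch, answer it by $\Orc_{f_k}$ and pass to the next batch. Otherwise, declare a failure and keep the batch pending. Stop once all $N$ batches have been processed.

Each step fails with probability at most $Q\e^{-q/2}\le\frac14$, so the expected number of failures is at most $K/4=N/2$. With probability at least $\frac12$ there are at most $N$ failures, and then all $N$ batches are processed within the $2N$ steps. Each batch is covered at the level where it is processed, so we conclude as in~(i).
\end{proof}

\subsection{Bounding the suboptimality gap}
\label{sec:gap}

\step1: \emph{Part (a).}
Use Ladder A with $q=\lceil2\log(4Q)\rceil$, and let $\bar x=\frac1{2qK}\sum_{k\in[K]}\ones_{S_k}\in\Simp$. If $|E|\le q$, then $\bar x(S_k\setminus E)\ge1/(2K)$. By~\eqref{eq:comparator},
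\[
f(\bar x)\le K\delta+\log\Big(1-\frac1{4K}\Big)\le-\frac1{8K}=-\frac1{16N}.
\]
By Proposition~\ref{prop:transcript}(ii), the average error is at least $1/(32N)$.

\step2: \emph{A comparator for Ladder B.}
Suppose that
\begin{equation}
\label{eq:dimB}
d\ge128K^2M\ell\,a^{-3}(40/a)^r,
\end{equation}
and put $s=4Kq/a=8K\ell/a^2$. For $m\in[M]$, let $R_m$ consist of the coordinates that belong to the last set of chain $m$ and to no set of any other chain. The sets $R_m$ are disjoint. The variable $|R_m|$ is binomial, with mean
\[
d\delta\rho^r(1-\rho\delta)^{M-1}\ge d\delta\rho^r/2\ge2s.
\]
By Chernoff's bound, all the $R_m$ have at least $s$ elements, except with probability $M\e^{-s/4}\le\eta$.

On this event, let $\bar x$ be the average of the uniform distributions on $R_1,\dots,R_M$. If level $k$ lies in chain $m$, then $\omega_k$ equals $a$ on $R_m$ and $1$ on the other sets $R_{m'}$. Hence every $v\in V_k$ satisfies
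\[
\ip{\bar x}{v}\le1-\frac{1-a}{M}+K\delta+\frac{Kq}{Ms}=1-\frac{1-3a/2}{M}.
\]
Combine this with~\eqref{eq:comparator}, Lemma~\ref{lem:B} and Proposition~\ref{prop:transcript}(i). With probability at least $1-(NQ+1)\eta\ge1-1/N$, the error of the method is at least
\[
\mathsf{gap}=-\log\Big(1-\frac{1-3a/2}{M}\Big).
\]

\step3: \emph{Part (b).}
If $14\le\Lambda\le14N$, take
\[
a=\tfrac12,\qquad r=\lfloor\Lambda/14\rfloor,\qquad M=\lceil N/r\rceil.
\]
Then $N\le K\le2N$ and $M\le N$. The right-hand side of~\eqref{eq:dimB} is at most $4096\cdot80^rN^3\ell\le\e^{14r}N^3\ell\le d$. Moreover,
\[
\mathsf{gap}\ge\frac1{4M}\ge\frac r{8N}\ge\frac{\Lambda}{224N}.
\]

If $\Lambda>14N$ or $\Lambda>8(N+3)$, we may take
\[
M=1,\qquad r=N,\qquad\log\frac1a=\frac{\Lambda-7N}{N+3}>1.
\]
Condition~\eqref{eq:dimB} holds because $128\cdot40^N\le\e^{7N}$ for $N\ge2$. In this case
\[
\mathsf{gap}=\log\frac1a-\log\frac32\ge\frac{\Lambda}{N+3}-8.
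\]
When $\Lambda>14N$, we also have $\mathsf{gap}\ge\frac12\log\frac1a\ge\Lambda/(10N)$. These choices give the first bound in~(b) for all $\Lambda\ge14$, and the second one whenever it is positive. \qed

\section{Quantum extensions}
\label{sec:quantum}

There are two natural quantum versions of the problem. In the first, studied in~\cite{AO}, the domain is the set of $d\times d$ density matrices, and the divergence in~\eqref{eq:class} is the quantum relative entropy. Local oracles and parallel methods are defined as before.

In the second, the queries are quantum. Fix an arbitrary finite set of interior query points and a local oracle whose answers are bit strings of a fixed length, for instance rounded values and derivatives. Let $U_f|x,z\rangle=|x,z\oplus\Orc_f(x)\rangle$. A \emph{quantum $(T,Q)$-method} applies $U_f^{\otimes Q}$ a total of $T$ times, interleaved with unitaries that do not depend on $f$ and may act on a finite-dimensional workspace. A final measurement determines the output.

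\begin{theorem}
\label{th:quantum}
Theorem~\ref{th:formal} holds without change for the class of functions on density matrices. On either domain, it also holds for quantum $(T,Q)$-methods, with $\lceil2\ell\rceil$ in place of $\lceil2\log(4Q)\rceil$ in part~(a).
\end{theorem}

\begin{proof}
\step1: \emph{Density matrices.}
As shown in~\cite[Section~4]{AO}, Lindblad's data processing inequality~\cite{Lin} implies that $f\circ\diag$ belongs to the matrix class with parameter $L$ whenever $f\in\Ent(L)$. The two functions have the same minimum. If $\diag(X)$ is covered at level $k$, then $f\circ\diag=f_k\circ\diag$ near $X$, and $f(\diag(X))\ge0$. The proof of Proposition~\ref{prop:transcript} therefore applies to the diagonals of the queries, and Section~\ref{sec:gap} is unchanged.

\step2: \emph{Quantum queries.}
Ladder A with $q=\lceil2\ell\rceil$ is opaque by Lemma~\ref{lem:A}, and Ladder B is opaque by Lemma~\ref{lem:B}. For either ladder, consider the simulated run that uses $U_{f_t}$ in round $t$. Its state $\psi_t$ just before that round is $\cF_{t-1}$-measurable.

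The operators $U_f^{\otimes Q}$ and $U_{f_t}^{\otimes Q}$ agree on every basis state whose $Q$ query points are covered at level $t$. Given $\cF_{t-1}$, each basis state fails this condition with probability at most $Q\eta$. Thus
\[
\E\big\|(U_f^{\otimes Q}-U_{f_t}^{\otimes Q})\psi_t\big\|^2\le4Q\eta.
\]
Replace the oracles one round at a time. The expected distance between the true and the simulated final states is then at most $2T\sqrt{Q\eta}\le1/(2N)$. This distance bounds the total variation distance between the two output distributions.

The simulated output distribution is $\cF_T$-measurable, so that output is covered at level $N$ with probability at least $1-\eta$. Hence the true output has a nonnegative value with probability at least $1-\eta-1/(2N)$. The comparator exists with probability at least $1-\eta$. Since $2\eta+1/(2N)\le1/N\le\frac12$, the bounds of Section~\ref{sec:gap} follow.
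\end{proof}

\section{Acceleration below the threshold}
\label{sec:upper}

We now prove Theorem~\ref{th:upper}, again with $L=1$. The parameters of Sections~\ref{sec:blocks}--\ref{sec:quantum} are no longer in use.

As in~\cite[Appendix~A]{AO}, extend $f\in\Ent(1)$ to the orthant by $F(x)=\|x\|_1f(x/\|x\|_1)$, with $F(0)=0$. For $x>0$ and $\bar x=x/\|x\|_1$, the gradient of $F$ is
\[
G(x)=\nabla f(\bar x)+\big(f(\bar x)-\ip{\nabla f(\bar x)}{\bar x}\big)\ones.
\]
It costs one query, and $F(x)=\ip{G(x)}{x}$. The log-sum inequality gives $\|u\|_1D(u/\|u\|_1,\bar x)\le D(u,x)$, so~\eqref{eq:class} implies
\begin{equation}
\label{eq:cone}
\ip{G(x)}{u}\le F(u)\le\ip{G(x)}{u}+D(u,x)\qquad\forall u\ge0,\ x>0.
\end{equation}
We shall use the following consequence:
\begin{equation}
\label{eq:lip}
\|G(x')-G(x)\|_\infty\le2\sigma\qquad\text{if }x,x'\ge\ones\text{ and }\sigma=\|x-x'\|_2\le1.
\end{equation}
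To see this, note that $D(u,x)\le\|u-x\|_2^2$ for $x\ge\ones$. Hence~\eqref{eq:cone} gives both $\ip{G(x')-G(x)}{x\pm\sigma e_i}\le\sigma^2$ and $\ip{G(x)-G(x')}{x}\le\sigma^2$. Adding them proves~\eqref{eq:lip}.

\subsection{Constructing the method}

Fix a sparsity level $k\in[d]$ and a number of iterations $n$. Put
\begin{equation}
\label{eq:paramsU}
R=2dn^4,\quad\lambda=\log R,\quad\zeta=\frac{4\lambda}{n},\quad\kappa=\frac{8\lambda}{n}\sqrt{\frac dk},\quad\veps=\frac{200\lambda^3}{n^2}\sqrt{\frac dk}.
\end{equation}
Note that $\lambda\ge1$. We assume that $n\ge4\lambda$, so that $\zeta\le1$. Let $\mathcal Y$ be the set of vectors in $[0,R]^d$ with fewer than $k$ nonzero entries, all of them multiples of $h=1/(dn^2)$. Then
\begin{equation}
\label{eq:grid}
|\mathcal Y|\le(1+dR/h)^{k-1}=(1+2d^3n^6)^{k-1}.
\end{equation}

The method maintains a position $x_t$, a momentum $b_{t+1}$ and a cap $c_{t+1}$, all in $\R^d_+$. It starts from $x_0=\ones$ and $b_1=0$. The cap is always given by
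\[
c_{t+1}=\kappa+v_t,\qquad v_t=\frac{1}{8\zeta x_t}.
\]
In iteration $t\in[n]$, one batch of queries evaluates
\[
s(y)=b_t+\frac{1}{2(x_{t-1}+y)}-G\big((x_{t-1}+y)\e^{b_t}\big),\qquad
m(y)=\frac1k\sum_{i=1}^d\Big(\frac{(s(y))_i}{(c_t)_i}-1\Big)_+
\]
for all $y\in\mathcal Y$. We call $y$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $(s(y))_i\ge(c_t)_i$ whenever $(y)_i>0$, and
\item[(A2)] either $\|y\|_\infty=R$, or $s(y)\le(1+\frac1n+m(y))\,c_t$.
\end{itemize}
The method takes the first admissible $y_t\in\mathcal Y$ in some fixed order. With $z_t=x_{t-1}+y_t$ and $r_t=s(y_t)_+$, it sets
\begin{equation}
\label{eq:update}
x_t=z_t\e^{r_t},\qquad\bar r_t=\min\{r_t,c_{t+1}\},\qquad b_{t+1}=\bar r_t\e^{-r_t}.
\end{equation}
Thus $x_t\ge z_t\ge x_{t-1}\ge\ones$, the caps are nonincreasing, and $0\le b_{t+1}\le\min\{r_t,1/\e\}$. We write $g_t=G(z_t\e^{b_t})$ and $m_t=m(y_t)$.

\begin{lemma}
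\label{lem:admissible}
In every iteration, $\mathcal Y$ contains an admissible vector.
\end{lemma}

\begin{proof}
Write $b=b_t$, $c=c_t$ and $z=x_{t-1}+y$. For $\theta\ge1$, let $y(\theta)$ minimize the strictly convex function
\[
y\mapsto F(z\e^b)-\ip{\e^b}{bz+\tfrac12\log z}+\theta\ip{\e^bc}{y}
\]
over $[0,R]^d$. The minimizer is unique, and hence continuous in $\theta$. The gradient of this function is $\e^b(\theta c-s(y))$. Therefore, at $y=y(\theta)$,
\begin{equation}
\label{eq:kkt}
(y)_i>0\ \Rightarrow\ (s(y))_i\ge\theta(c)_i,\qquad
(y)_i<R\ \Rightarrow\ (s(y))_i\le\theta(c)_i.
\end{equation}

Put $\nu=1/(2n)$. Consider the set of $\theta\ge1+\nu$ for which at least $k$ coordinates satisfy $(s(y(\theta)))_i\ge\theta(c)_i$. This set is closed, and it is bounded because $s$ is bounded on $[0,R]^d$. Let $\theta^*$ be its maximum, or $\theta^*=1+\nu$ if it is empty. Then $y(\theta^*)$ has fewer than $k$ positive entries. Otherwise, $k$ entries would remain positive for slightly larger $\theta$, and~\eqref{eq:kkt} would contradict the choice of $\theta^*$.

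Round $y(\theta^*)$ down to a vector $y\in\mathcal Y$; entries equal to $R$ are preserved. Since $\e^b\le\frac32$, inequality~\eqref{eq:lip} shows that rounding changes each entry of $s$ by at most $4h\sqrt d$. As $c\ge\kappa\ge8/n$, each entry of $s/c$ changes by at most $\nu$.

By~\eqref{eq:kkt}, we have $s(y)/c\ge\theta^*-\nu\ge1$ on the support of $y$, which is (A1). Next, $m(y)\ge\theta^*-\nu-1$. This is trivial if $\theta^*=1+\nu$, and otherwise at least $k$ entries of $s(y)/c$ are at least $\theta^*-\nu$. If $\|y\|_\infty<R$, then~\eqref{eq:kkt} gives $s(y)/c\le\theta^*+\nu\le1+2\nu+m(y)$, which is (A2).
\end{proof}

\subsection{Bounding the energy and the loss of momentum}

\begin{lemma}
\label{lem:energy}
For every $t\in[n]$,
\[
F(x_t)+\sqrt{dk}\,\sum_{j=1}^tm_j\le F(\ones)+\ip{\ones}{\log x_t}.
\]
\end{lemma}

\begin{proof}
Let $\phi(u)=\e^u-1-u$. Applying both inequalities in~\eqref{eq:cone} at the point $z_t\e^{b_t}$, we get
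\begin{equation}
\label{eq:onestep}
F(x_t)-F(x_{t-1})\le\ip{g_t}{x_t-x_{t-1}}+D(x_t,z_t\e^{b_t}).
\end{equation}
We bound the contribution of one coordinate to the right-hand side. Let $x,x',b,b'$ be the corresponding entries of $x_{t-1},x_t,b_t,b_{t+1}$, and drop the index $t$ from the other symbols. Put $\tilde g=g-1/(2z)$, so that $r=(b-\tilde g)_+$.

\step1: \emph{The multiplicative step.}
Either $\tilde g=b-r$, or $r=0$ and $x'=z$. In both cases,
\[
\tilde g(x'-z)+x'(r-b)-x'+z\e^b=z\big(\phi(b)-\phi(r)\big).
\]

\step2: \emph{The sparse correction.}
By~\eqref{eq:update}, we have $\e^{b'}-1\le b'\e^{b'}\le\bar r$, and $\bar r$ is at most the next cap. Since $b_1=0$, it follows that $\e^b-1\le c$ in every iteration. If $y>0$, then (A1) gives $\tilde g\le b-c\le-\phi(b)$. Hence $\tilde gy\le-y\phi(b)$ in all cases.

\step3: \emph{The term $1/(2z)$.}
Let $\chi=\phi(r)-r^2/2\ge r^3/6$. Since $r^2/2\le r+r^3/6$, we have $\e^r-1\le2(r+\chi)$. Using $z\ge1$ and $y/z\le\log(z/x)$, we obtain
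\[
\frac{x'-x}{2z}=\frac{\e^r-1}{2}+\frac{y}{2z}\le\log\frac{x'}{x}+z\chi.
\]

\step4: \emph{Summation.}
By \step1--\step3, the coordinate contributes at most $x\phi(b)-zr^2/2+\log(x'/x)$ to~\eqref{eq:onestep}. Moreover,
\[
x'\phi(b')\le\tfrac12z\e^r(b')^2\e^{b'}\le\tfrac12z\bar r^2.
\]
We also have $\bar r\le\min\{r,c\}$ and, by the AM--GM inequality, $zc^2\ge4\kappa x/(8\zeta x)=\sqrt{d/k}$. Therefore
\[
\tfrac12z(r^2-\bar r^2)\ge zc^2(r/c-1)_+\ge\sqrt{d/k}\,(r/c-1)_+.
\]
Summing over the coordinates, we see that the energy
\[
F(x_t)+\ip{x_t}{\phi(b_{t+1})}-\ip{\ones}{\log x_t}
\]
decreases by at least $\sqrt{dk}\,m_t$ in iteration $t$. Its initial value is $F(\ones)$, and $\phi\ge0$.
\end{proof}

\begin{proposition}
\label{prop:core}
Suppose that $F(\ones)\le d\lambda$ and $\min_{\Simp}f\le-\veps$. Then $f(x_t/\|x_t\|_1)\le\veps$ for some $t\in[n]$.
\end{proposition}

\begin{proof}
Assume that $F(x_t)>\veps\|x_t\|_1$ for all $t\in[n]$. We shall find a weighted average of the gradients that contradicts $\min f\le-\veps$.

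\step1: \emph{The caps are rarely exceeded.}
Let $\sigma=\|x_t\|_1/d\ge1$. Lemma~\ref{lem:energy} and Jensen's inequality give $\veps\sigma\le\lambda+\log\sigma\le2\lambda\sqrt\sigma$. Thus $\sigma\le n^4$ and $\|x_t\|_1<R$. In particular, $\|y_t\|_\infty<R$, so (A2) gives
\[
r_t\le\theta_tc_t,\qquad\text{where }\theta_t=1+\tfrac1n+m_t.
\]
Using Lemma~\ref{lem:energy} once more, with $F(x_n)>0$, we get
\begin{equation}
\label{eq:budgets}
\sum_{t=1}^nr_t\le\log x_n\le\lambda\ones,\qquad\sum_{t=1}^n(\theta_t-1)\le1+2\lambda\sqrt{d/k}.
\end{equation}

\step2: \emph{Little momentum is lost.}
Since $c_t-c_{t+1}=v_{t-1}-v_t$, we have $\bar r_t\ge r_t/\theta_t-(v_{t-1}-v_t)$. Since $v_{t-1}\ge\e^{r_t}v_t$, we also have
\[
\bar r_t(1-\e^{-r_t})\le(\kappa+v_t)r_t\le\kappa r_t+v_{t-1}-v_t.
\]
Subtracting these bounds gives the first inequality below. The second follows from $r_t\ge s(y_t)$ and $1/(2z_t)\ge4\zeta v_t$:
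\begin{equation}
\label{eq:momentum}
b_{t+1}\ge(\theta_t^{-1}-\kappa)r_t-2(v_{t-1}-v_t),\qquad-g_t\le r_t-b_t-4\zeta v_t.
\end{equation}

\step3: \emph{Choice of weights.}
Define $\alpha_{n+1}=0$ and, backwards in time, $\alpha_t=\min\{1,\kappa+\alpha_{t+1}/\theta_t\}$. If $\alpha_t<1$, then $\alpha_t-\alpha_{t+1}\ge\kappa-(\theta_t-1)$. Otherwise $\alpha_t-\alpha_{t+1}\ge0$. Summing and using~\eqref{eq:budgets}, the number $n'$ of indices $t\in[n]$ with $\alpha_t<1$ satisfies
\[
\kappa n'\le2+2\lambda\sqrt{d/k}\le\kappa n/2.
\]
Now let
\[
\Gamma_1=1,\qquad\gamma_t=\alpha_t\Gamma_t,\qquad\Gamma_{t+1}=\Gamma_t+\zeta\gamma_t,\qquad\Gamma=\Gamma_{n+1}.
\]
At least $n/2$ of the $\alpha_t$ equal $1$, so $\Gamma\ge(1+\zeta)^{n/2}\ge\e^{\zeta n/4}=R$.

\step4: \emph{The contradiction.}
Since $b_1=0$ and $\gamma_{n+1}=0$, the inequalities~\eqref{eq:momentum} yield
\[
-\sum_{t=1}^n\gamma_tg_t\le\sum_{t=1}^n\Big(\gamma_t-\frac{\gamma_{t+1}}{\theta_t}+\kappa\gamma_{t+1}\Big)r_t
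+2\sum_{t=1}^n\gamma_{t+1}(v_{t-1}-v_t)-4\zeta\sum_{t=1}^n\gamma_tv_t.
\]
We have $\gamma_t-\gamma_{t+1}/\theta_t\le\Gamma_t(\alpha_t-\alpha_{t+1}/\theta_t)\le\kappa\Gamma$. By~\eqref{eq:budgets}, the first sum on the right is therefore at most $2\kappa\lambda\Gamma\ones$. Next, $\gamma_{t+1}\le2\Gamma_t$, and summation by parts gives
\[
\sum_{t=1}^n\Gamma_t(v_{t-1}-v_t)\le v_0+\zeta\sum_{t=1}^n\gamma_tv_t.
\]
So the last two terms together are at most $4v_0=\ones/(2\zeta)$.

Take the inner product with a minimizer $x^\star\in\Simp$ of $f$. By~\eqref{eq:cone}, $\ip{g_t}{x^\star}\le-\veps$ for every $t$, while $\sum_t\gamma_t=(\Gamma-1)/\zeta$. After multiplication by $\zeta/\Gamma$, we arrive at
\[
\frac\veps2\le\veps\Big(1-\frac1\Gamma\Big)\le2\zeta\kappa\lambda+\frac1{2\Gamma}\le\frac{65\lambda^3}{n^2}\sqrt{\frac dk}.
\]
This contradicts the definition of $\veps$ in~\eqref{eq:paramsU}.
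\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\step1: \emph{Parameters.}
Let $k\in[d]$ be the largest integer with $T^3(dT)^{7(k-1)}\le Q$. Either $k=d$ or $Q<(dT)^{10k}$. Since $Q\le\e^d$, in both cases
\begin{equation}
\label{eq:k}
\frac dk\le\frac{10\,d\log(2dT)}{\log Q}.
\end{equation}
For $T\ge3$, use~\eqref{eq:paramsU} with $n=T-2$. If $T\le2$ or $n<4\lambda$, then $T=O(\log(2dT))$, and the theorem follows from~\eqref{eq:md}. Otherwise, by~\eqref{eq:k}, it suffices to achieve error $5\veps$. If $\veps>\frac14$, mirror descent does so, because $\log d/T\le\frac14$. We therefore assume that $n\ge4\lambda$ and $\veps\le\frac14$.

\step2: \emph{Normalizing the objective.}
In the first round, query the barycenter to obtain $g^0=G(\ones)$. Let $\beta_0$ be the smallest entry of $g^0$, and let $f^\star=\min f$. By~\eqref{eq:cone} at the barycenter, $\beta_0\le f^\star\le\beta_0+\log d$. Hence one of the levels $\beta=\beta_0+j\veps$, $j\in[n^2]$, lies in $[f^\star+\veps,f^\star+2\veps]$; call such a level \emph{correct}. For each of the $n^2$ levels, define
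\[
\tilde f(x)=f(x)-\beta-\ip{(g^0-\beta-\lambda)_+}{x}.
\]
This function belongs to $\Ent(1)$, and its oracle is simulated by that of $f$. Its extension $\tilde F$ has gradient $\tilde G$ with $\tilde G(\ones)=\min\{g^0-\beta,\lambda\ones\}$, so $\tilde F(\ones)\le d\lambda$.

In the next $n$ rounds, run iteration~\eqref{eq:update} on all these functions simultaneously. By~\eqref{eq:grid}, a round takes at most $n^2(dT)^{7(k-1)}\le Q$ queries. In the last round, query all the normalized iterates, of which there are at most $n^3\le Q$. For each of these points $x\in\ri(\Simp)$, compute
\[
U(x)=-\log\ip{x}{\e^{-G(x)}},\qquad x^+=x\,\e^{U(x)-G(x)}\in\Simp.
\]
By~\eqref{eq:cone}, $f(x^+)\le U(x)$. Return the point $x^+$ with the smallest $U(x)$.

\step3: \emph{The error.}
At a correct level, $\min\tilde f\le-\veps$. By Proposition~\ref{prop:core}, some normalized iterate $x$ then satisfies $\tilde f(x)\le\veps$. Jensen's inequality gives $\ip{x}{\e^{-\tilde G(x)}}\ge\e^{-\veps}$.

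By~\eqref{eq:cone}, $\ip{\tilde G(\ones)-\tilde G(x)}{u}-D(u,x)\le0$ for all $u\in\Simp$. Maximizing over $u$, we obtain
\[
\ip{x}{\e^{\tilde G(\ones)-\tilde G(x)}}\le1.
\]
Let $J=\{i:(g^0)_i>\beta+\lambda\}$. On $J$ the vector $\tilde G(\ones)$ equals $\lambda$, so these coordinates contribute at most $\e^{-\lambda}\le\veps$ to $\ip{x}{\e^{-\tilde G(x)}}$. Outside $J$ we have $\tilde G(x)=G(x)-\beta$. Therefore
\[
\e^{\beta-U(x)}\ge\e^{-\veps}-\veps\ge1-2\veps\ge\e^{-3\veps}.
\]
Hence $f(\hat x)\le U(x)\le\beta+3\veps\le f^\star+5\veps$. \qed

\end{document}
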